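# Short primal proofs for robust pricing of options on multiple assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the structure theorem and the linear programming convergence theorem of Eckstein, Guo, Lim and Obłój for multi-marginal martingale optimal transport. The structure theorem describes the models which maximise a weighted sum of covariances. We derive it from one second moment identity, without duality. We also obtain uniqueness of the optimal law at the first maturity for any number of assets, where the original statement covers two or three. The convergence theorem follows from one coupling and one compactness argument, and holds for every continuous payoff of linear growth.

## 1. Introduction

Prices of vanilla options determine the risk-neutral law of each asset at each maturity, but leave the dependence between assets open. An option on several assets therefore has a range of arbitrage-free prices. Its endpoints are found by optimising over all martingales with the given one-dimensional marginals. This is the *multi-marginal martingale optimal transport* (MMOT) problem of Lim (2016), a variant of the martingale optimal transport (MOT) problem of Beiglböck et al. (2013) and Galichon et al. (2014).

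Eckstein et al. (2021), henceforth EGLO, give full proofs of two theorems on this problem. Their Theorem 3.1 shows that linear programs (LP) with a relaxed martingale constraint converge to it. Their Theorem 5.3 concerns a weighted sum of covariances and marginals with linear increments. It says that in every maximising model the assets move along one fixed direction, starting from an optimal transport plan. We regard the latter as the main theorem, since the authors present the former as an extension of earlier work, but we prove both in full. Their duality and neural network theorems are drawn from other papers, and we neither use nor revisit them.

The only proof of the structure theorem known to us is the original one, which develops a two-asset example of Lim (2016). It invokes the existence of optimal Kantorovich potentials, builds a superhedging strategy from them, and determines where the hedge is exact. Uniqueness is then treated separately for two and for three assets, the second case through Legendre transforms and first order conditions. The later work of Hiew et al. (2023) proves monotonicity at the first maturity for two assets and much more general data, and it too rests on dual attainment.

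Our argument stays on the primal side. Orthogonality of martingale increments splits the price into the price at the first maturity, plus a constant, minus an expected sum of squares. The two variable terms can be optimised separately, and Theorem 4.2 is read off. The sum of squares and the comparison model both come from EGLO; the simplification is that no potentials or hedges are needed to use them. Uniqueness follows, in all dimensions at once, from the classical covariance formula of Hoeffding (1940), whose short derivation we include. Related uniqueness results for transport costs given by a graph were obtained through duality by Pass and Vargas-Jiménez (2021, 2022).

For the convergence theorem our ingredients are known, and the gain lies in the steps removed. EGLO follow Guo and Obłój (2019). They perturb the marginals in both directions, prove that the value is concave and continuous in the relaxation parameter, and then use a second compactness argument for the optimizers. We treat the optimizers first, as is usual in $\Gamma$-convergence; see Neufeld and Sester (2021) and Bołbotowski (2025) for related approaches to MOT. The Guo–Obłój coupling is then needed in one direction only, and only for exact martingales. The study of the value function disappears, and so does the Lipschitz assumption. One-step MOT versions of both ingredients also appear in Mattesini and Wiesel (2026, Lemmas 2.2 and 3.2).

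Section 2 fixes the notation. Section 3 treats the LP approximation and Section 4 the covariance payoff. These two sections are independent of each other.

## 2. The MMOT problem and its relaxation

We write $|\cdot|$ for the $\ell_1$ norm, $\mathcal P(\mathbb R^k)$ for the probability measures on $\mathbb R^k$ with finite first moment, and $\mathcal W_1$ for the Wasserstein distance. Let $X_t=(X_{t,i})_{i\le d}$, $t\le T$, be the coordinates on $(\mathbb R^d)^T$. Given $\check\mu=(\mu_{t,i})\in\mathcal P(\mathbb R)^{dT}$ and $\varepsilon\ge0$, let $\mathcal M_\varepsilon(\check\mu)$ be the set of laws $\pi$ under which $X_{t,i}\sim\mu_{t,i}$ for all $t,i$ and

$$
\mathbb E_\pi\big|\,\mathbb E_\pi[X_{t+1}-X_t\mid X_1,\dots,X_t]\,\big|\le\varepsilon,\qquad 1\le t<T. \tag{2.1}
$$

For a payoff $c$, set

$$
\overline{\mathsf P}_\varepsilon(\check\mu):=\sup_{\pi\in\mathcal M_\varepsilon(\check\mu)}\int c\,d\pi,
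\qquad
\underline{\mathsf P}_\varepsilon(\check\mu):=\inf_{\pi\in\mathcal M_\varepsilon(\check\mu)}\int c\,d\pi .
$$

We omit the subscript when $\varepsilon=0$. Thus $\mathcal M(\check\mu)$ consists of the calibrated martingale measures, and $\overline{\mathsf P},\underline{\mathsf P}$ are the MMOT values.

Condition (2.1) is equivalent to

$$
\int h(x_1,\dots,x_t)\cdot(x_{t+1}-x_t)\,d\pi\le\varepsilon
\quad\text{for all } t<T \text{ and continuous } h:\mathbb R^{td}\to[-1,1]^d. \tag{2.2}
$$

Indeed, if $b(X_1,\dots,X_t)$ is the conditional expectation in (2.1), the integral equals $\mathbb E_\pi[h\cdot b]\le\mathbb E_\pi|b|$. This bound is approached, because the coordinatewise sign of $b$ is an almost sure limit of such functions $h$.

In Section 3 we use Prokhorov's theorem and two textbook facts (Villani, 2009, Theorem 4.1, Definition 6.8 and Theorem 6.9). First, the infimum defining $\mathcal W_1$ is attained. Second, for $\rho_n,\rho\in\mathcal P(\mathbb R^k)$ the following are equivalent:

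- $\mathcal W_1(\rho_n,\rho)\to0$;
- $\rho_n\to\rho$ weakly and $\int|x|\,d\rho_n\to\int|x|\,d\rho$;
- $\int f\,d\rho_n\to\int f\,d\rho$ for every continuous $f$ of linear growth, that is, with $|f(x)|\le K(1+|x|)$ for some $K$.

## 3. Convergence of the LP approach

When the marginals have finite support, the relaxed problems are linear programs. The following theorem justifies their use. For Lipschitz $c$ it is Theorem 3.1 of EGLO.

**Theorem 3.1.** *Let $\check\mu,\check\mu^n\in\mathcal P(\mathbb R)^{dT}$. Suppose that $\mathcal M(\check\mu)\ne\emptyset$ and*

$$
r_n:=2\max_{t\le T}\sum_{i\le d}\mathcal W_1(\mu^n_{t,i},\mu_{t,i})\longrightarrow0 .
$$

*Then $\mathcal M_{r_n}(\check\mu^n)\neq\emptyset$ for every $n$. If $c$ is continuous and of linear growth, and $r_n\le\varepsilon_n\to0$, then:*

*(i) $\overline{\mathsf P}_{\varepsilon_n}(\check\mu^n)\to\overline{\mathsf P}(\check\mu)$.*

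*(ii) Each $\overline{\mathsf P}_{\varepsilon_n}(\check\mu^n)$ is attained. Any sequence $(\pi_n)$ of optimizers is tight, and its weak limit points are optimizers for $\overline{\mathsf P}(\check\mu)$. If that problem has only one optimizer, $(\pi_n)$ converges weakly to it.*

*The same statements hold for $\underline{\mathsf P}$.*

We first record the usual compactness property.

**Proposition 3.2.** *Suppose that $\mu^n_{t,i}\to\mu_{t,i}$ in $\mathcal W_1$ for all $t,i$, that $\delta_n\to\delta$ in $[0,\infty)$, and that $\pi_n\in\mathcal M_{\delta_n}(\check\mu^n)$. Then $(\pi_n)$ is tight, and each weakly convergent subsequence converges in $\mathcal W_1$ to an element of $\mathcal M_\delta(\check\mu)$.*

*Proof.* The sequence is tight because its one-dimensional marginals are. A weak limit point $\pi$ has marginals $\check\mu$, so

$$
\int|x|\,d\pi_n=\sum_{t,i}\int|z|\,\mu^n_{t,i}(dz)\longrightarrow\int|x|\,d\pi .
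$$

Hence the subsequence converges in $\mathcal W_1$. The integrand in (2.2) is continuous and of linear growth, so (2.2) passes to the limit. ∎

*Proof of Theorem 3.1.* Replacing $c$ by $-c$ exchanges the two problems, so we consider $\overline{\mathsf P}$.

Take any $\pi\in\mathcal M(\check\mu)$ and let $U\sim\pi$. For fixed $n$, write a $\mathcal W_1$-optimal coupling of $\mu_{t,i}$ and $\mu^n_{t,i}$ as $\mu_{t,i}(du)K_{t,i}(u,dv)$. Given $U$, draw the variables $V_{t,i}\sim K_{t,i}(U_{t,i},\cdot)$ independently.

For $h$ as in (2.2), put $H:=h(V_1,\dots,V_t)$. Then $\mathbb E[H\mid U]$ is a bounded function of $U_1,\dots,U_t$. As $U$ is a martingale, $\mathbb E[H\cdot(U_{t+1}-U_t)]=0$. Subtracting this,

$$
\mathbb E[H\cdot(V_{t+1}-V_t)]\le\mathbb E|V_{t+1}-U_{t+1}|+\mathbb E|V_t-U_t|\le r_n .
$$

So the law $\rho_n$ of $V$ belongs to $\mathcal M_{r_n}(\check\mu^n)\subset\mathcal M_{\varepsilon_n}(\check\mu^n)$, which proves the first claim. Also $\mathcal W_1(\rho_n,\pi)\le \mathbb E|V-U|\le Tr_n/2\to0$.

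Proposition 3.2, applied with constant marginals and tolerance, shows that $\mathcal M_{\varepsilon_n}(\check\mu^n)$ is $\mathcal W_1$-compact. Hence optimizers $\pi_n$ exist. By the same proposition any sequence of them is tight, and if $\pi_{n_k}\to\pi_\infty$ weakly, then $\pi_\infty\in\mathcal M(\check\mu)$ and

$$
\int c\,d\pi_\infty=\lim_k\int c\,d\pi_{n_k}\ge\lim_k\int c\,d\rho_{n_k}=\int c\,d\pi .
$$

Since $\pi$ was arbitrary, $\pi_\infty$ is optimal and $\overline{\mathsf P}_{\varepsilon_{n_k}}(\check\mu^{n_k})\to\overline{\mathsf P}(\check\mu)$. Every subsequence of $(\pi_n)$ has a weakly convergent further subsequence, so (i) and (ii) follow. ∎

## 4. The structure of optimizers for the covariance functional

Now let $T=2$. We write $X,Y$ for the price vectors at the two maturities, and $\mu=(\mu_i)_{i\le d}$, $\nu=(\nu_i)_{i\le d}$ for their marginals. As in EGLO, all marginals have finite second moments. We disintegrate $\pi\in\mathcal M(\mu,\nu)$ as $\pi^1(dx)\pi_x(dy)$. The payoff is $c(Y)$, where

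$$
c(y)=\sum_{i<j}c_{ij}\,y_iy_j,\qquad c_{ij}\ge0 .
$$

The pairs with $c_{ij}>0$ are the *edges* of a graph on $\{1,\dots,d\}$. Let $\Pi(\mu)$ be the set of couplings of $\mu_1,\dots,\mu_d$, and put

$$
\overline{\mathsf{OT}}(\mu):=\sup_{\gamma\in\Pi(\mu)}\int c\,d\gamma<\infty .
$$

Let $F_i$ and $q_i$ be the distribution and quantile functions of $\mu_i$. The *comonotone coupling* $\chi\in\Pi(\mu)$ is the law of $(q_1(W),\dots,q_d(W))$, with $W$ uniform on $(0,1)$.

**Definition 4.1** (EGLO). The pair $(\mu,\nu)$ satisfies the *linear increment of marginals* condition (LIM) with vector $a\in(0,\infty)^d$ if there is a centred, non-constant random variable $Z$ such that each $\nu_i$ is the law of $\xi_i+a_iZ$, where $\xi_i\sim\mu_i$ is independent of $Z$.

Here $a_1Z$ is a difference of two square integrable variables. So $s^2:=\mathbb E[Z^2]$ is finite, and

$$
\int y^2\,\nu_i(dy)-\int x^2\,\mu_i(dx)=a_i^2s^2,\qquad i\le d. \tag{4.1}
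$$

**Theorem 4.2.** *Suppose that the graph is connected and that $(\mu,\nu)$ satisfies LIM with vector $a$. Let $L:=\mathbb Ra$. Then*

$$
\overline{\mathsf P}(\mu,\nu)=\overline{\mathsf{OT}}(\mu)+s^2c(a),
$$

*and $\pi\in\mathcal M(\mu,\nu)$ is a maximizer if and only if*

1. *$\operatorname{supp}\pi_x\subset x+L$ for $\pi^1$-almost every $x$, and*
2. *$\pi^1$ attains $\overline{\mathsf{OT}}(\mu)$.*

*If the $\mu_i$ have no atoms then, for every $d$, all maximizers have $\pi^1=\chi$.*

Theorem 5.3 of EGLO consists of the necessity of 1 and 2, and the uniqueness of $\pi^1$ for atomless $\mu_i$ and $d\in\{2,3\}$. The proof rests on an identity for the quadratic form

$$
G(z):=\frac12\sum_{i<j}c_{ij}\,a_ia_j\Big(\frac{z_i}{a_i}-\frac{z_j}{a_j}\Big)^2 .
$$

**Lemma 4.3.** *Under LIM, every $\pi\in\mathcal M(\mu,\nu)$ satisfies*

$$
\mathbb E_\pi[c(Y)]=\int c\,d\pi^1+s^2c(a)-\mathbb E_\pi[G(Y-X)]. \tag{4.2}
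$$

*Proof.* Put $D:=Y-X$. Since $\mathbb E_\pi[D\mid X]=0$,

$$
\mathbb E_\pi[Y_iY_j]=\mathbb E_\pi[X_iX_j]+\mathbb E_\pi[D_iD_j]\qquad\text{for all } i,j .
$$

The cases $i<j$ give $\mathbb E_\pi[c(Y)]=\mathbb E_\pi[c(X)]+\mathbb E_\pi[c(D)]$. The cases $i=j$, with (4.1), give $\mathbb E_\pi[D_i^2]=a_i^2s^2$. Expanding the squares in $G$ therefore yields $\mathbb E_\pi[G(D)]=s^2c(a)-\mathbb E_\pi[c(D)]$. ∎

*Proof of Theorem 4.2.* Given any $\gamma\in\Pi(\mu)$, take $\xi\sim\gamma$ independent of $Z$. By LIM, the law of $(\xi,\xi+aZ)$ lies in $\mathcal M(\mu,\nu)$. Its first marginal is $\gamma$, and $G(aZ)=0$. As $G\ge0$, the supremum of (4.2) is therefore $\overline{\mathsf{OT}}(\mu)+s^2c(a)$. A measure $\pi$ attains it exactly when $\pi^1$ attains $\overline{\mathsf{OT}}(\mu)$ and $G(Y-X)=0$ almost surely.

Now $G(z)=0$ means that $z_i/a_i=z_j/a_j$ on every edge. By connectedness, this says that $z\in L$. Since $L$ is closed, condition 1 is equivalent to $Y-X\in L$ almost surely. This proves the characterisation.

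For uniqueness we derive Hoeffding's formula. For real $x$, the function $e_x(u):=\mathbf 1_{\{0\le u\}}-\mathbf 1_{\{x\le u\}}$ has $\int e_x\,du=x$ and $\int|e_x|\,du=|x|$. For $\gamma\in\Pi(\mu)$ we have $\mathbb E_\gamma|X_iX_j|<\infty$, so Fubini's theorem gives

$$
\mathbb E_\gamma[X_iX_j]=\iint\mathbb E_\gamma[e_{X_i}(u)e_{X_j}(v)]\,du\,dv .
$$

The integrand is $\gamma(X_i\le u,X_j\le v)$ plus terms which depend only on $\mu_i$ and $\mu_j$. Under $\chi$ this probability equals $\min\{F_i(u),F_j(v)\}$. Hence

$$
\int c\,d\chi-\int c\,d\gamma=\sum_{i<j}c_{ij}\iint\Big(\min\{F_i(u),F_j(v)\}-\gamma(X_i\le u,\,X_j\le v)\Big)\,du\,dv .
$$

All these integrands are nonnegative. If $\gamma$ is optimal, the integrand of each edge must vanish almost everywhere, and so everywhere by right continuity. Thus on each edge $(X_i,X_j)$ has, under $\gamma$, the law of $(q_i(W),q_j(W))$.

If there are no atoms, then $F_i(q_i(w))=w$ on $(0,1)$. It follows that, $\gamma$-almost surely, $F_i(X_i)=F_j(X_j)$ on every edge and $X_i=q_i(F_i(X_i))$ for every $i$. By connectedness, $X_i=q_i(F_1(X_1))$ for all $i$. As $F_1(X_1)$ is uniform, $\gamma=\chi$. By condition 2, this applies to $\gamma=\pi^1$ for every maximizer $\pi$. ∎

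**Remark 4.4.** Some restriction on atoms is needed for uniqueness. Take $c(y)=y_1y_2+y_2y_3$ and $\mu_2=\delta_0$, with $\mu_1,\mu_3$ standard Gaussian; compare Pass and Vargas-Jiménez (2021, Proposition 2.1). Then $\int c\,d\gamma=0$ for all $\gamma\in\Pi(\mu)$. Under LIM, every such $\gamma$ is therefore the first marginal of a maximizer.
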